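\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\poa}{\mathrm{PoA}}
\newcommand{\opt}{\mathrm{OPT}}

\title{Invariant Guarantees Without Equilibrium:\\ Logarithmic Security for Independent Private Values}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bounds on the invariant Price of Anarchy (PoA) protect a product of payoffs and require every agent to be in equilibrium. We ask what a single agent can secure when all the others may collude against her, in a one-shot decision without money. We consider any finite environment with $n$ agents, nonnegative surpluses, and independent private values drawn from a known prior. For every decision rule we show that there is a mechanism in which each truthful agent secures her interim surplus under that rule up to a factor $O(\log n)$, where random dictatorship loses a factor $n$. The loss is the ratio of target to secured surplus, averaged over the agent's own type, so it needs no comparability of utilities. If the target is the geometric mean of her surplus over the others' types, the optimal loss is $\Theta(\log n/\log\log n)$. The lower bound holds for both targets and for all mechanisms. The upper bounds are existence results, based on reverse hypercontractivity and a sequential coupling. For aggregate welfare the loss is constant: one sample from the prior gives an explicit mechanism with PoA at most $4$ over Bayesian coarse correlated equilibria, relative to the ex post Nash optimum.
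\end{abstract}

\section{Introduction}

This paper argues that, once utilities are treated as non-comparable, the cost of decentralization can be bounded agent by agent and with no assumption on how the other agents behave. We first recall what equilibrium bounds provide, then what is known about individual guarantees, and then where comparability enters.

The Price of Anarchy \cite{kp} compares the worst equilibrium of a game with its optimum, and smoothness \cite{rough} extends such comparisons to learning outcomes. Shilov, Nax and Bolognani \cite{snb} point out that both notions depend on the units in which utilities are written. Under Cardinal Non-Comparability (CNC) they replace the utilitarian sum by Nash welfare, introduce multiplicative smoothness, and bound the PoA of single-choice welfare games. They name broader classes of games and CNC-invariant mechanism design as the next steps. For divisible private goods, constant Nash welfare guarantees were already known. Trading Post has PoA at most $2$ for concave utilities \cite{bgm}, and Partial Allocation truthfully achieves a factor $e$ for homogeneous utilities by withholding resources \cite{cgg}.

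Two things are missing from these results. They use the structure of the resources, and they do not say that an agent keeps her share of the optimum when others err or act to harm her. The quantity that captures the latter is her \emph{security level}, the payoff she can obtain whatever the others do. A bound on security levels carries over to equilibria, since a safe strategy is always an available deviation.

With independent private values, efficient payoffs can be turned into security levels if one of two instruments is available. The first is money: the Guaranteed Utility Mechanism of Cs\'oka, Liu, Rodivilov and Teytelboym \cite{gum} compensates each agent for the effect of the others' reports. The second is repetition, used in the linking mechanism of Jackson and Sonnenschein \cite{js}, in repeated markets with artificial currency \cite{gbi}, and in transfer-free versions of compensation \cite{gum,csoka,lin}. For one decision without money, Bogomolnaia, Holzman and Moulin \cite{bhm} study guarantees that use no prior, built from vetoes, uniform lotteries and random dictators. To our knowledge, the best loss previously available for arbitrary one-shot environments without money is the factor $n$ of random dictatorship, even with a known prior.

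Comparability explains this barrier. If the surpluses of an agent's different types are added in a common unit, a loss of order $n$ is unavoidable already for a single item (Proposition~\ref{prop:needed}). Under CNC that sum has no meaning, and each type is compared only with its own target. We show that with this comparison the loss falls from linear to logarithmic.

\emph{Contributions.} We work with finite environments, independent private values and nonnegative surpluses (Section~\ref{sec:framework}). (i)~Given the prior, the interim surpluses of any rule can be secured within a factor $O(\log n)$, and its geometric-mean surpluses within $O(\log n/\log\log n)$, on average over each agent's own type (Theorem~\ref{thm:main}). (ii)~In the worst case no mechanism loses less than $(1-o(1))\ln n/\ln\ln n$, so the second bound has the optimal order and the first is optimal up to a factor $O(\log\log n)$ (Theorem~\ref{thm:lower}). (iii)~One sample per agent suffices for multiplicative smoothness with constant $4$ relative to the ex post Nash optimum (Theorem~\ref{thm:four}). With no information on the prior, approximate equilibria can lose a factor of order $n$ (Proposition~\ref{prop:sample}).

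\section{Framework}\label{sec:framework}

\subsection{Game model and equilibrium}

An \emph{environment} has agents $N=\{1,\dots,n\}$, $n\ge2$, and a finite set $X$ of outcomes. Agent $i$ privately knows her type $\theta_i$, drawn from a distribution $\mu_i$ with full support on a finite set $\Theta_i$. Types are independent, with joint law $\mu$ on $\Theta=\prod_i\Theta_i$. As in \cite{snb}, payoffs are von Neumann--Morgenstern surpluses over a baseline. We assume
\[
\pi_i(\theta_i,x)\ge0,\qquad B_i(\theta_i):=\max_{x\in X}\pi_i(\theta_i,x)>0,
\]
and extend $\pi_i$ linearly to lotteries in $\Delta(X)$. Whether the baseline itself belongs to $X$ plays no role. For example, $X$ may be the set of joint resource choices in a welfare game with arbitrary bundles and externalities, or a set of public projects from which nobody can be excluded.

A \emph{rule} is a map $y:\Theta\to\Delta(X)$. A \emph{mechanism} consists of finite message sets $S_i$ and a map $M:\prod_iS_i\to\Delta(X)$, whose outcome the designer can enforce. There are no transfers. Finite multi-stage protocols are included through their normal form. A strategy of agent $i$ is a map $\beta_i:\Theta_i\to\Delta(S_i)$. A mechanism is \emph{direct} if $S_i=\Theta_i$ for all $i$.

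\emph{Random dictatorship} is the direct mechanism $d$ that draws an agent uniformly and selects a favorite outcome of her reported type. For all reports $s_{-i}$ of the others,
\begin{equation}\label{eq:rd}
\pi_i(\theta_i,d(\theta_i,s_{-i}))\ge B_i(\theta_i)/n .
\end{equation}

Let $\sigma$ be a distribution over profiles $\beta$ of pure strategies, drawn independently of the types. Write $U_i^\sigma(\theta_i)$ for the expected surplus of type $\theta_i$ under $\sigma$.

\begin{definition}[Bayesian coarse correlated equilibrium]
For $\varepsilon\ge0$, $\sigma$ is an $\varepsilon$-CCE if for all $i$, $\theta_i$ and $s_i$,
\[
(1+\varepsilon)U_i^\sigma(\theta_i)\ge
\E_{\beta,\theta_{-i}}\,\pi_i\big(\theta_i,M(s_i,\beta_{-i}(\theta_{-i}))\big).
\]
\end{definition}

For $\varepsilon=0$ this class contains the Bayes--Nash equilibria and the limits of play in which every type has vanishing regret \cite{hst}.

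\subsection{Targets and social welfare}

For a nonnegative function $g$ on a finite probability space with full support, let $\|g\|_r=(\E g^r)^{1/r}$ for $r\ne0$ and $\|g\|_0=\exp\E\ln g$. For $r\le0$ this mean is zero if $g$ vanishes somewhere. It is nondecreasing in $r$, and it is concave in $g$ for $r\le1$.

Given a rule $y$, regard $g^y_{i,\theta_i}(\theta_{-i}):=\pi_i(\theta_i,y(\theta))$ as a function on $(\Theta_{-i},\mu_{-i})$. The \emph{interim} and \emph{geometric-mean} surpluses of $y$ are
\[
U_i^y(\theta_i):=\|g^y_{i,\theta_i}\|_1,\qquad
V_i^y(\theta_i):=\|g^y_{i,\theta_i}\|_0 .
\]
We have $V^y\le U^y$, so $U^y$ is the more demanding target.

Under CNC, every type of every agent may rescale its surplus separately. The corresponding Nash welfare is the product of Harsanyi and Selten \cite{hs},
\[
W(U):=\prod_{i\in N}\prod_{\theta_i\in\Theta_i}U_i(\theta_i)^{p_i\mu_i(\theta_i)},
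\]
with weights $p_i>0$ summing to one. It is monotone, concave and homogeneous of degree one, and ratios of its values are CNC-invariant.

\subsection{Price of Anarchy}

The two targets give two benchmarks,
\begin{align*}
\opt^{\rm int}&:=\max_yW(U^y),\\
\opt^{\rm post}&:=\max_yW(V^y)\\
&\phantom{:}=\exp\E_\theta\ln\max_{x\in\Delta(X)}\prod_i\pi_i(\theta_i,x)^{p_i}.
\end{align*}
The second is the value of a fully informed planner who maximizes Nash welfare at every type profile. The first also lets her trade off across profiles. They coincide under complete information. We write $\poa^{\rm int}_\varepsilon(M)$ and $\poa^{\rm post}_\varepsilon(M)$ for the supremum, over $\varepsilon$-CCE $\sigma$, of the respective benchmark divided by $W(U^\sigma)$.

\section{Multiplicative Security}\label{sec:security}

\subsection{Security in ratio form}

A \emph{target} $t$ assigns a number $t_i(\theta_i)\ge0$ to each type, in the units of that type.

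\begin{definition}[Multiplicative security]\label{def:sec}
A mechanism $M$ \emph{$\Lambda$-secures} $t$ if every agent $i$ has a strategy $\beta_i^\star$ such that, for all $s_{-i}\in S_{-i}$,
\begin{equation}\label{eq:sec}
\E_{\theta_i\sim\mu_i}\left[\frac{t_i(\theta_i)}{\pi_i\big(\theta_i,M(\beta_i^\star(\theta_i),s_{-i})\big)}\right]\le\Lambda .
\end{equation}
Here $0/0=0$, and $c/0=\infty$ for $c>0$.
\end{definition}

The opponents may know $\beta_i^\star$ and coordinate against it, but they do not observe $\theta_i$. By Markov's inequality, against any $s_{-i}$ the agent's type receives at least $\eta\,t_i(\theta_i)/\Lambda$ with probability at least $1-\eta$. If $t_i$ is constant, Jensen's inequality shows that her ordinary expected surplus is at least $t_i/\Lambda$.

\begin{lemma}[Extension]\label{lem:ext}
Let $M$ $\Lambda$-secure $t$. Suppose that the messages of agents other than $i$ have any distribution independent of $\theta_i$, and that each type of $i$ earns a surplus $U_i(\theta_i)$ at least $1/(1+\varepsilon)$ times what $\beta_i^\star$ would earn. Then
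\begin{equation}\label{eq:ext}
\E_{\theta_i}[t_i(\theta_i)/U_i(\theta_i)]\le(1+\varepsilon)\Lambda .
\end{equation}
If this holds for all $i$, as in every $\varepsilon$-CCE, then $W(t)\le(1+\varepsilon)\Lambda\,W(U)$.
\end{lemma}

\begin{proof}
Average \eqref{eq:sec} over $s_{-i}$ and use convexity of $u\mapsto1/u$ to get \eqref{eq:ext}. The last claim follows from the AM--GM inequality with weights $p_i\mu_i(\theta_i)$.
\end{proof}

We obtain security in two steps. A target that can be met for everybody at almost all type profiles can be secured within a constant. Resampling then brings any rule into this form at a logarithmic cost.

\subsection{From typical profiles to arbitrary reports}

Say that a rule $\bar y$ \emph{meets} $t$ at $z\in\Theta$ if $\pi_i(z_i,\bar y(z))\ge t_i(z_i)$ for all $i$.

\begin{theorem}[Typical feasibility implies security]\label{thm:typical}
Let $t_i\le B_i$ for all $i$. Suppose some rule $\bar y$ meets $t$ on a set $A\subseteq\Theta$ with $\mu(A)\ge1-\delta$. Then some direct mechanism $(4+2n^2\delta)$-secures $t$ through truthful reporting.
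\end{theorem}

The difficulty is that $n-1$ reports may be far from typical, and the mechanism does not know which report is honest. Against a given distribution of attacks, we repair the reports one at a time by the sequential maximal coupling familiar from Marton's work \cite{marton}. Modifying reports so that a rule sees its intended input distribution is also an idea of \cite{js,hl}.

\begin{proof}
\emph{Reduction to a random attack.} Let $\mathcal M$ be the compact convex set of direct mechanisms $M=\frac12(d+y')$, where $y'$ is any rule. Let $C_{i,s_{-i}}(M)$ be the left side of \eqref{eq:sec} under truthful reporting. It is convex on $\mathcal M$, and it is finite and continuous by \eqref{eq:rd}. By the minimax theorem \cite{sion},
\[
\min_{M\in\mathcal M}\max_{i,s_{-i}}C_{i,s_{-i}}(M)
=\max_\lambda\min_{M\in\mathcal M}\E_\lambda C_{i,s_{-i}}(M),
\]
where $\lambda$ ranges over distributions on the finitely many pairs $(i,s_{-i})$.

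Fix $\lambda$. Draw $(I,R_{-I})$ from $\lambda$, and then draw $R_I$ afresh from $\mu_I$. This defines a random profile $R\in\Theta$. It suffices to find $M\in\mathcal M$ with
\begin{equation}\label{eq:goal}
\E\left[\frac{t_I(R_I)}{\pi_I(R_I,M(R))}\right]\le4+2n^2\delta .
\end{equation}

\emph{Repairing the reports.} Let $\nu_j(\cdot\mid s_{<j})$ be the law of $R_j$ given $R_{<j}=s_{<j}$. We do not condition on $I$ here. On prefixes of probability zero, set $\nu_j=\mu_j$. For $s\in\Theta$ put
\[
k_j(s):=\frac{\mu_j(s_j)}{\max\{\mu_j(s_j),\,\nu_j(s_j\mid s_{<j})\}} .
\]
Given $s$, generate $Z\in\Theta$ with independent coordinates as follows. With probability $k_j(s)$ set $Z_j=s_j$. Otherwise draw $Z_j$ with probabilities proportional to $(\mu_j-\nu_j(\cdot\mid s_{<j}))_+$, which is nonzero whenever $k_j(s)<1$. Define
\[
M(s):=\tfrac12d(s)+\tfrac12\E[\bar y(Z)\mid s].
\]

On input $R$, the profile $Z$ has law $\mu$. Indeed, $Z_{<j}$ is generated from $R_{<j}$ and independent randomness, so the law of $R_j$ given $(R_{<j},Z_{<j})$ is still $\nu_j(\cdot\mid R_{<j})$. The probability of replacement is then $\sum(\nu_j-\mu_j)_+=\sum(\mu_j-\nu_j)_+$, with sums over $\Theta_j$. Hence the conditional law of $Z_j$ is
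\[
\min\{\mu_j,\nu_j\}+(\mu_j-\nu_j)_+=\mu_j .
\]
Writing $b(s):=\Prb(Z\notin A\mid s)$, we obtain
\begin{equation}\label{eq:b}
\E\,b(R)\le\delta .
\end{equation}

\emph{The honest report survives.} Given $I=i$ and $R_{<i}$, the coordinate $R_i$ has law $\mu_i$. The conditional mean of $1/k_i(R)$ is therefore $\sum_{v\in\Theta_i}\max\{\mu_i(v),\nu_i(v\mid R_{<i})\}\le2$. Thus
\begin{equation}\label{eq:k}
\E[1/k_I(R)]\le2 .
\end{equation}

For any $i$ and $s$, the event $\{Z_i=s_i,\ Z\in A\}$ has probability at least $(k_i(s)-b(s))_+$. Together with \eqref{eq:rd} and $t_i\le B_i$, this gives
\[
\pi_i(s_i,M(s))\ge\frac{t_i(s_i)}2\Big(\frac1n+(k_i(s)-b(s))_+\Big).
\]
The map $u\mapsto(1/n+u)^{-1}$ is $n^2$-Lipschitz on $[0,\infty)$, so
\[
\frac{t_i(s_i)}{\pi_i(s_i,M(s))}\le\frac2{k_i(s)}+2n^2b(s).
\]
Now \eqref{eq:b} and \eqref{eq:k} imply \eqref{eq:goal}.
\end{proof}

\subsection{Resampling inequalities}

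On a finite product probability space, let $T_ag(z):=\E g(Z')$, where independently each $Z'_j$ equals $z_j$ with probability $a$ and is otherwise drawn afresh from its marginal. Reverse hypercontractivity, which originates with Borell \cite{borell}, says that $T_ag$ is rarely small. Mossel, Oleszkiewicz and Sen \cite[Cor.~1.11]{mos} prove
\begin{equation}\label{eq:rhc}
\|T_ag\|_{-q}\ge\|g\|_r
\end{equation}
for $-q<r<1$ and $a\le(1-r)/(1+q)$. Their range would give losses $O(\log n)$ and $O(\log^2n)$ in the two parts of Theorem~\ref{thm:main}. We need larger values of $a$, and prove them directly.

\begin{lemma}\label{lem:rhc}
Let $q>2$. Inequality \eqref{eq:rhc} holds for all $g\ge0$, on every finite product space, in both of the following cases:
\begin{enumerate}
\item[(a)] $a=1-q^{-1/q}$ and $r=0$;
\item[(b)] $a=1/(q+1)$ and $r=1-3a$.
\end{enumerate}
\end{lemma}

\begin{proof}
By continuity we may assume $g>0$. Consider first one coordinate and normalize $\E g=1$, so that $T_ag=1-a+ag$. For $u>0$ define
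\begin{align*}
\varphi(u)&:=\frac{(1-a+au)^{-q}-1}{q}+a(u-1),\\
\psi(u)&:=u-1-\frac{u^r-1}{r},
\end{align*}
reading $(u^r-1)/r$ as $\ln u$ when $r=0$. Both functions and their first derivatives vanish at $u=1$. We claim that $\varphi\le\psi$.

In case (a), the AM--GM inequality with weights $q/(q+2)$ and $2/(q+2)$ gives
\begin{align*}
(1-a+au)^{q+2}
&\ge\Big(1+\frac2q\Big)^q(1-a)^q\,\frac{(q+2)^2a^2u^2}{4}\\
&\ge(q+1)a^2u^2,
\end{align*}
because $(1+2/q)^q\ge4$ and $(1-a)^q=1/q$. Hence
\[
\varphi''(u)=\frac{(q+1)a^2}{(1-a+au)^{q+2}}\le\frac1{u^2}=\psi''(u),
\]
which proves the claim.

In case (b) we have $3a<1$ and
\[
\varphi'(u)=a\big(1-(1-a+au)^{-1/a}\big),\quad\psi'(u)=1-u^{-3a}.
\]
For $u\ge1$, use $(1-a+au)^{-1/a}\ge e^{1-u}$ and then concavity of $w\mapsto w^{3a}$ at $w=1/u$ to get
\[
\varphi'(u)\le a\min\{1,u-1\}\le3a(1-1/u)\le\psi'(u).
\]
On $[0,1]$, the function $(1-a+au)^{-1/a}-1$ is convex, vanishes at $1$, and is at most $3$ at $0$. So for $u\le1$,
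\[
-\varphi'(u)\le3a(1-u)\le3a\ln(1/u)\le-\psi'(u).
\]
Integrating from $1$ proves the claim in this case too.

Put $m=\|g\|_r$. Taking expectations in $\varphi(g)\le\psi(g)$ yields
\[
\E(T_ag)^{-q}\le1-q\,\frac{m^r-1}{r}\le1-q\ln m\le m^{-q}.
\]
This is \eqref{eq:rhc} for one coordinate.

The standard tensorization argument completes the proof. Split the coordinates into two groups for which \eqref{eq:rhc} holds. Write $z=(z',z'')$, $T_a=T'T''$ and $h(z''):=\|g(\cdot,z'')\|_r$. By \eqref{eq:rhc} in $z'$ and concavity of $\|\cdot\|_r$,
\[
\|T_ag(\cdot,z'')\|_{-q}\ge\|T''g(\cdot,z'')\|_r\ge T''h(z'').
\]
Taking the mean of order $-q$ in $z''$ gives
\[
\|T_ag\|_{-q}\ge\|T''h\|_{-q}\ge\|h\|_r=\|g\|_r.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:noise}
Let $(a,q,r)$ be as in Lemma~\ref{lem:rhc}, with $q\ge3\ln n$, and let $y$ be a rule. Some direct mechanism $6$-secures, through truthful reporting, the target
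\[
t_i(\theta_i):=\frac ae\,\|g^y_{i,\theta_i}\|_r .
\]
\end{lemma}

\begin{proof}
Let $\bar y:=T_ay$ be the rule that resamples its input and then applies $y$. Fix $i$ and $z_i$, and write $g=g^y_{i,z_i}$. Coordinate $i$ is kept with probability $a$ and surpluses are nonnegative, so
\[
\pi_i(z_i,\bar y(z))\ge a\,T_ag(z_{-i}).
\]
If $\|g\|_r=0$, the target is met for $i$. Otherwise Markov's inequality and \eqref{eq:rhc} give
\[
\mu_{-i}\{T_ag<\|g\|_r/e\}\le e^{-q}\|g\|_r^q\,\E(T_ag)^{-q}\le e^{-q}.
\]
By a union bound, $\bar y$ meets $t$ outside a set of measure at most $ne^{-q}\le n^{-2}$. Since $t_i\le B_i$, Theorem~\ref{thm:typical} applies.
\end{proof}

\subsection{Security bound}

\begin{theorem}[Logarithmic security]\label{thm:main}
Consider any environment of Section~\ref{sec:framework} and any rule $y$. Each of the following holds for some direct mechanism, depending on $\mu$ and $y$, with truthful reporting as the securing strategy.
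\begin{enumerate}
\item[(a)] The target $V^y$ is $\Lambda$-secured with
\[
\Lambda=17\Big(1+\frac{3\ln n}{\ln(3\ln n)}\Big).
\]
\item[(b)] The target $U^y$ is $\Lambda$-secured with $\Lambda=267\ln(6n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Apply Lemma~\ref{lem:noise} with $q=3\ln n>2$, $a=1-q^{-1/q}$ and $r=0$. It secures $V^y$ within the factor $6e/a$. The inequality $1/(1-e^{-u})\le1+1/u$ at $u=(\ln q)/q$ gives $1/a\le1+q/\ln q$, and $6e<17$.

(b) Let $\tilde y=\frac12(y+d)$ and $q=2+3\ln(2n)$, and take $a=1/(q+1)$ and $r=1-3a$. Then $(1-r)/r=1/\ln(2n)$. Fix $i$ and $\theta_i$, and write $g=g^{\tilde y}_{i,\theta_i}$, $B=B_i(\theta_i)$ and $m=\E g$. We have $g\le B$, $m\ge U_i^y(\theta_i)/2$ and, by \eqref{eq:rd}, $m\ge B/(2n)$. Since $g^r\ge gB^{r-1}$,
\[
\|g\|_r\ge m\,(m/B)^{(1-r)/r}\ge\frac{U_i^y(\theta_i)}{2e}.
\]
Lemma~\ref{lem:noise}, applied to $\tilde y$, therefore secures $U^y$ within the factor
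\[
12e^2(q+1)=36e^2(1+\ln(2n))\le267\ln(6n).\qedhere
\]
\end{proof}

The bounds do not depend on the number of outcomes or types, on the smallest probability of a type, or on the range of the surpluses. The constants are not optimized.

\begin{corollary}
Every environment of Section~\ref{sec:framework} has a direct mechanism $M$ with
\[
\poa^{\rm int}_\varepsilon(M)\le267(1+\varepsilon)\ln(6n)\quad\text{for all }\varepsilon\ge0 .
\]
In this mechanism, any agent who reports truthfully or best responds satisfies \eqref{eq:ext} with $\varepsilon=0$, $\Lambda=267\ln(6n)$ and her optimal interim surpluses as target, even if no other agent is in equilibrium.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main}(b) to a rule attaining $\opt^{\rm int}$, and then Lemma~\ref{lem:ext}.
\end{proof}

\begin{remark}
The mechanism solves the convex program $\min_M\max_{i,s_{-i}}C_{i,s_{-i}}(M)$, which is unchanged when any type rescales its surplus. The design is thus CNC-invariant as well. The program has $|\Theta||X|$ variables, and we do not claim that it can be solved in time polynomial in $n$.
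\end{remark}

\section{Limits of Security}\label{sec:lower}

\subsection{A matching lower bound}

In the following environment each agent is rarely obstructed. Yet every type profile contains a long chain of mutually conflicting agents, and none of them is on the chain because of her own type.

\begin{theorem}[Lower bound]\label{thm:lower}
For all large $n$ there are an $n$-agent environment and a rule $y$ such that any mechanism that $\Lambda$-secures $V^y$ or $U^y$ has
\[
\Lambda\ge(1-o(1))\frac{\ln n}{\ln\ln n}.
\]
\end{theorem}

\begin{proof}
For an integer $L\ge3$ let $D=L\lceil\ln L\rceil^2$. Take the largest $L$ with $D^L\le n$, so that $L=(1+o(1))\ln n/\ln\ln n$. Place one agent at each node of the complete $D$-ary tree with $L$ levels. The remaining agents have one type and surplus $1$ at every outcome.

The type of a node $v$ is uniform on $\{1,\dots,D\}$. Say that $(v,c)$ \emph{points toward} $w$ if $w$ lies in the subtree rooted at the $c$th child of $v$. Leaves point toward no node. An outcome is a set $x$ of node--type pairs such that no pair in $x$ points toward the node of another pair in $x$. Let $\pi_v(c,x)=1$ if $(v,c)\in x$, and $0$ otherwise.

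\emph{The target.} Call $w$ \emph{blocked} at $\theta$ if some $(v,\theta_v)$ points toward $w$. This event does not depend on $\theta_w$, and it has probability at most $L/D\le1/\ln^2L$. With probability $1-1/L$, the rule $y$ selects the pairs $(w,\theta_w)$ of all unblocked nodes. Otherwise it selects those of a uniformly random level. Both sets are outcomes. A node receives at least $1-1/L$ when unblocked and at least $L^{-2}$ always. Hence, for every node and type,
\begin{equation}\label{eq:target}
U_w^y\ge V_w^y\ge(1-1/L)\,e^{-2/\ln L}=1-o(1).
\end{equation}

\emph{The obstruction.} Fix any mechanism and any strategies $\beta_i^\star$, and let all agents follow them with types drawn from $\mu$. Let $E_v$ be the event that all proper ancestors of $v$ point toward $v$. For the root this is the sure event. Exactly one event $E_v$ occurs on each level, so $\sum_v\Prb(E_v)=L$. These $L$ nodes form a path on which each points toward all later ones, so any outcome serves at most one of them. Therefore
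\[
\sum_v\Prb(E_v)\,\E[\pi_v\mid E_v]\le1,
\]
and some node $v$ has $\E[\pi_v\mid E_v]\le1/L$.

The event $E_v$ depends only on $\theta_{-v}$. Conditional on it, $\theta_v$ is still uniform and independent of the other agents' messages. Consequently some fixed $s_{-v}$ satisfies
\begin{equation}\label{eq:low}
\E_{\theta_v}\,\pi_v\big(\theta_v,M(\beta_v^\star(\theta_v),s_{-v})\big)\le1/L .
\end{equation}
By \eqref{eq:target} and Jensen's inequality, the left side of \eqref{eq:sec} is at least $(1-o(1))L$.
\end{proof}

Inequality \eqref{eq:low} bounds the arithmetic mean of the secured surplus. The lower bound therefore persists if the average in Definition~\ref{def:sec} is relaxed to a geometric one.

\subsection{The role of the assumptions}

\begin{proposition}\label{prop:needed}
For every $n\ge2$ the following hold.
\begin{enumerate}
\item[(a)] \emph{Common units.} There is an environment in which a rule gives each agent ex ante expected surplus at least $(1-1/e)/n$, but in every mechanism some agent cannot guarantee ex ante expected surplus above $2/n^2$.
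\item[(b)] \emph{Correlated types.} There are a correlated prior and a rule that always gives every agent surplus $1$, such that securing the target $t\equiv1$ requires $\Lambda\ge n/2$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a) One item is allocated. Each agent values it at $1$ with probability $1/n$ and at $n^{-2}$ otherwise. Giving it to a uniformly random agent of highest value yields at least $(1-1/e)/n$ for each. Now fix any mechanism and strategies. If all agents send the messages of their high types, some agent $i$ wins with probability at most $1/n$. Against those messages of the others, her expected surplus is at most $\frac1n\cdot\frac1n+n^{-2}$.

(b) Let $X=\Theta_i=\{1,\dots,n^2\}$ and $\pi_i(\theta_i,x)=\mathbf 1[x=\theta_i]$. Let all agents have the same uniformly random type, which the rule selects. A securing strategy earns expected surplus at least $1/\Lambda$ against every $s_{-i}$. Run these strategies with \emph{independent} uniform types. The expected number of agents served is at least $n/\Lambda$. The number served never exceeds one plus the number of pairs with equal types, so $n/\Lambda\le1+\binom n2/n^2\le2$.
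\end{proof}

In part (a) the high type has target at least $1-1/e$ and can be held to $1/n$. So a guarantee for every type separately also loses a factor of order $n$, and some averaging over types in \eqref{eq:sec} is necessary.

\section{Multiplicative Smoothness from One Sample}\label{sec:smooth}

Security allows a different attack on each agent. In multiplicative smoothness \cite{snb}, all agents deviate from the same profile and only the product of their payoffs matters. This weaker requirement can be met with a constant loss.

\subsection{Smoothness bound}

For $\theta\in\Theta$, let $\xi(\theta)$ be a lottery maximizing $\prod_i\pi_i(\theta_i,\cdot)^{p_i}$. All surpluses at $\xi(\theta)$ are positive, by comparison with $d$. Differentiating the logarithm of the objective toward any $x\in\Delta(X)$ gives the usual proportional fairness inequality,
\begin{equation}\label{eq:pf}
\sum_ip_i\frac{\pi_i(\theta_i,x)}{\pi_i(\theta_i,\xi(\theta))}\le1 .
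\end{equation}

\begin{definition}[Resampled Nash mechanism]
Given reports $s\in\Theta$, draw one sample $\theta'\sim\mu$ and an independent uniformly random subset $J\subseteq N$. Let $R=(\theta'_J,s_{N\setminus J})$ and select $\xi(R)$. Agents report without seeing $\theta'$ or $J$, so the mechanism is $M^{\rm RN}(s):=\E\,\xi(R)$.
\end{definition}

\begin{theorem}[CCE bound]\label{thm:four}
In any environment of Section~\ref{sec:framework}, let $F_i^s(\theta_i):=\pi_i(\theta_i,M^{\rm RN}(\theta_i,s_{-i}))$ be the surplus from a truthful deviation. Then
\begin{equation}\label{eq:smooth}
W(F^s)\ge\tfrac14\opt^{\rm post}\quad\text{for all }s\in\Theta .
\end{equation}
Consequently $\poa^{\rm post}_\varepsilon(M^{\rm RN})\le4(1+\varepsilon)$ for all $\varepsilon\ge0$.
\end{theorem}

\begin{proof}
Fix $s$. Apply \eqref{eq:pf} at the profile $R$ with $x=\xi(\theta')$, and keep only the terms with $i\in J$. Since $\Prb(i\in J)=1/2$, taking expectations gives
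\[
\sum_ip_i\,\E\left[\frac{\pi_i(\theta_i',\xi(\theta'))}{\pi_i(\theta_i',\xi(R))}\;\Big|\;i\in J\right]\le2 .
\]
By Jensen's inequality and independence of $J$ and $\theta'$,
\begin{equation}\label{eq:samples}
\sum_ip_i\,\E[\ln\pi_i(\theta_i',\xi(R))\mid i\in J]\ge\ln\frac{\opt^{\rm post}}2 .
\end{equation}

Suppose agent $i$ reports her type $\theta_i$ against $s_{-i}$. Her report is kept with probability $1/2$. In that case the input of $\xi$ has exactly the law of $R$ conditional on $i\in J$ and $\theta_i'=\theta_i$. Hence
\[
F_i^s(\theta_i)\ge\tfrac12\,\E[\pi_i(\theta_i,\xi(R))\mid i\in J,\ \theta_i'=\theta_i].
\]
Take logarithms, apply Jensen's inequality, and sum with weights $p_i\mu_i(\theta_i)$. With \eqref{eq:samples} this proves \eqref{eq:smooth}.

The last step is the extension argument of \cite{snb}, with types in the role of players. Let $\sigma$ be an $\varepsilon$-CCE, and draw $s=\beta(\tilde\theta)$ with $\beta\sim\sigma$ and $\tilde\theta\sim\mu$ independent. Truthful deviations give $(1+\varepsilon)U^\sigma\ge\E_sF^s$ coordinatewise. Concavity of $W$ then yields
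\[
(1+\varepsilon)W(U^\sigma)\ge\E_sW(F^s)\ge\tfrac14\opt^{\rm post}.\qedhere
\]
\end{proof}

\subsection{Why the sample is needed}

\begin{proposition}\label{prop:sample}
Let $\varepsilon>0$, $p_i=1/n$ and $X=\{1,\dots,n^2\}$. For every mechanism $M$ on $X$ there are surpluses, with one type per agent, for which
\[
\poa^{\rm post}_\varepsilon(M)\ge\frac{\varepsilon n}{3(1+\varepsilon)} .
\]
\end{proposition}

\begin{proof}
Take a Bayes--Nash equilibrium of $M$ in the auxiliary game with independent uniform types in $X$ and payoffs $\mathbf 1[x=\theta_i]$. Let $\sigma_i$ be the resulting distribution of agent $i$'s message. Let $c_i(o)$ be the largest probability of outcome $o$ that $i$ can obtain against $\bigotimes_{j\ne i}\sigma_j$. This is the equilibrium payoff of her type $o$. The average of $\sum_ic_i(o)$ over $o$ is thus the expected number of agents served, which is at most $2$ as in Proposition~\ref{prop:needed}(b). Fix $o$ with $\sum_ic_i(o)\le2$.

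Set $\eta_i=(c_i(o)+1/n)/\varepsilon$ and $\pi_i(x)=\eta_i+\mathbf 1[x=o]$. Against $\bigotimes_{j\ne i}\sigma_j$, every message of $i$ earns between $\eta_i$ and $(1+\varepsilon)\eta_i$. So $\bigotimes_i\sigma_i$ is an $\varepsilon$-CCE. By the AM--GM inequality its welfare is at most
\[
\frac{1+\varepsilon}n\sum_i\eta_i\le\frac{3(1+\varepsilon)}{\varepsilon n},
\]
whereas outcome $o$ has welfare at least $1$.
\end{proof}

Thus no mechanism chosen without information on the prior can match Theorem~\ref{thm:four} for a fixed $\varepsilon>0$ and large $n$. The proposition makes no claim about exact equilibria.

\section{Conclusion}

In finite environments with independent private values and nonnegative surpluses, a designer who knows the prior can protect every agent against all the others at a logarithmic loss, without money or repetition. The guarantee holds in the ratio form that non-comparability suggests, and it fails when types are aggregated in a common unit. For geometric-mean targets the optimal loss is $\Theta(\log n/\log\log n)$. If only equilibrium Nash welfare is required, one sample gives a loss of at most $4$ against the ex post optimum.

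Three questions remain open. For interim targets, the upper and lower bounds differ by a factor $\log\log n$. The lower bound concerns the worst-protected agent, and we do not know whether the equally weighted product of security levels can always be kept within a constant of $\opt^{\rm post}$. Finally, it would be useful to obtain individual security from samples in polynomial time, given an algorithm for the target rule.

\begin{thebibliography}{99}

\bibitem{kp} E.~Koutsoupias and C.~Papadimitriou, ``Worst-case equilibria,'' in \emph{Proc. STACS}, 1999.

\bibitem{rough} T.~Roughgarden, ``Intrinsic robustness of the price of anarchy,'' \emph{J. ACM}, vol.~62, no.~5, 2015.

\bibitem{snb} I.~Shilov, H.~H. Nax, and S.~Bolognani, ``Invariant price of anarchy and multiplicative smoothness,'' arXiv:2606.11397, 2026.

\bibitem{bgm} S.~Br\^anzei, V.~Gkatzelis, and R.~Mehta, ``Nash social welfare approximation for strategic agents,'' in \emph{Proc. ACM EC}, 2017.

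\bibitem{cgg} R.~Cole, V.~Gkatzelis, and G.~Goel, ``Mechanism design for fair division: Allocating divisible items without payments,'' in \emph{Proc. ACM EC}, 2013.

\bibitem{gum} E.~Cs\'oka, H.~Liu, A.~Rodivilov, and A.~Teytelboym, ``A collusion-proof efficient dynamic mechanism,'' working paper, 2024.

\bibitem{js} M.~O. Jackson and H.~F. Sonnenschein, ``Overcoming incentive constraints by linking decisions,'' \emph{Econometrica}, vol.~75, no.~1, 2007.

\bibitem{gbi} A.~Gorokh, S.~Banerjee, and K.~Iyer, ``The remarkable robustness of the repeated Fisher market,'' in \emph{Proc. ACM EC}, 2021.

\bibitem{csoka} E.~Cs\'oka, ``Prior-free collusion-proof dynamic mechanisms,'' arXiv:2511.15727, 2025.

\bibitem{lin} D.~X. Lin, C.~Onyeze, G.~Fikioris, S.~Banerjee, and \'E.~Tardos, ``Non-monetary mechanisms for stochastic scheduling via sampled pairwise externality compensation,'' arXiv:2610.25067, 2026.

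\bibitem{bhm} A.~Bogomolnaia, R.~Holzman, and H.~Moulin, ``Worst case in voting and bargaining,'' arXiv:2104.02316, 2021.

\bibitem{hst} J.~Hartline, V.~Syrgkanis, and \'E.~Tardos, ``No-regret learning in Bayesian games,'' in \emph{Proc. NIPS}, 2015.

\bibitem{hs} J.~C. Harsanyi and R.~Selten, ``A generalized Nash solution for two-person bargaining games with incomplete information,'' \emph{Management Science}, vol.~18, no.~5, 1972.

\bibitem{marton} K.~Marton, ``A simple proof of the blowing-up lemma,'' \emph{IEEE Trans. Inf. Theory}, vol.~32, no.~3, 1986.

\bibitem{hl} J.~D. Hartline and B.~Lucier, ``Bayesian algorithmic mechanism design,'' in \emph{Proc. STOC}, 2010.

\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, no.~1, 1958.

\bibitem{borell} C.~Borell, ``Positivity improving operators and hypercontractivity,'' \emph{Math. Z.}, vol.~180, 1982.

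\bibitem{mos} E.~Mossel, K.~Oleszkiewicz, and A.~Sen, ``On reverse hypercontractivity,'' \emph{Geom. Funct. Anal.}, vol.~23, 2013, arXiv:1108.1210.

\end{thebibliography}

\end{document}
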